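\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\ve}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fro}[1]{\Vert #1\Vert_{\mathrm F}}
\newcommand{\row}[1]{\Vert #1\Vert_{2,\infty}}

\begin{document}
\title{Sharp corruption and temperature thresholds for\\
entropy-regularized SDP relaxations\\ of permutation synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lindsey and Shi proved that entropy-regularized semidefinite programming (SDP) relaxations of partial permutation synchronization return the ground truth $PP^\top$ at zero temperature, provided that the data contain no errors. We determine what happens when each pairwise matching is replaced by a random one with probability $q$. Let $n$ be the average number of images showing a given point, let $\ve=1/((1-q)\sqrt n)$, and suppose that $n$ and the numbers of keypoints per image grow polynomially with the problem size. We show that their weak relaxation has a sharp transition at the inverse temperature $\beta_c=\log n/((1-q)n(1-\ve)^2)$ when $\ve<1$. At any fixed multiple of $\beta_c$ greater than one, every entry of the optimizer converges to the corresponding entry of $\ve^2I+(1-\ve^2)PP^\top$, so thresholding gives exact recovery. Below $\beta_c$, and at all temperatures when $\ve\ge1$, the average entry over true matches tends to zero. Under an additional hypothesis, the strong relaxation has the same limit outside a vanishing fraction of the keypoints.
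\end{abstract}

\section{Introduction}

Multi-image matching asks which keypoints, in a collection of $N$ images, show the same point of a scene. The scene points form a registry of unknown size $M$, and the answer for image $i$ is a binary matrix $P^{(i)}$ that sends its keypoints injectively into the registry. In \emph{partial permutation synchronization} (PPS), one must find these matrices from unreliable pairwise matchings
\[
Q^{(i,j)}\approx P^{(i)}P^{(j)\top}.
\]

Lindsey and Shi \cite{LS} regularize SDP relaxations of PPS with the von Neumann entropy at an inverse temperature $\beta$. Their solver for the \emph{weak} relaxation takes nearly linear time per iteration and needs no estimate of $M$. Their main result \cite[Theorems 1 and 2]{LS} is that if $Q=PP^\top$ exactly, then the optimizer $X_\beta$ tends to $PP^\top$ as $\beta\to\infty$.

That result leaves open whether the method corrects any errors, as it does in their experiments. We answer this question for the corruption model of those experiments. We find exactly how much corruption the weak relaxation tolerates, how large $\beta$ has to be, and what the optimizer looks like.

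\subsection{Related Work}

Entropic regularization of SDPs is studied in \cite{Lin,CL,ChL}. General bounds on the regularization error, such as those of \cite{CL}, control the objective value. They do not determine individual entries of $X_\beta$.

The closest guarantee for PPS is that of MatchLift \cite[Theorem 2]{CGH}, an SDP that uses the value of $M$ and entrywise nonnegativity constraints. If each image sees a fraction $\rho$ of the registry and all pairs are observed, it is exact when
\begin{equation}\label{matchlift}
1-q\ge C\log^2(MN)/(\rho^2\sqrt N).
\end{equation}
That theorem also allows missing pairs and other outlier distributions. For full permutations, spectral rounding is exact when $1-q\ge C\sqrt{\log(MN)/N}$ \cite[Theorem 3.3]{Ling}; see also \cite{SMAC}. The recent analysis of projected power iterations by Huroyan and Lerman \cite{HL} requires $1-q\gg\sqrt{M/N}$, and its recovery guarantee for partial permutations assumes a common support. Cycle-based guarantees for adversarial errors appear in \cite{FAME}.

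The threshold $\ve=1$ and the overlap $1-\ve^2$ are familiar from spiked random matrices \cite{BGN} and spectral synchronization \cite{Singer}. For unregularized SDPs with a rank-one signal, see \cite{MS} and the cavity predictions of \cite{JMR}. Our proof borrows three ideas: feasible points built from spectral data or resolvents \cite{MS,FM}, leave-one-out analysis \cite{ZB,Ling}, and resampling of permutations by transpositions \cite{BKY}.

\subsection{Our Contributions}

\begin{itemize}
\item We compute the entrywise limit of the weak regularized SDP under corruption. It gives exact recovery whenever
\[
1-q\ge(1+\delta)/\sqrt{\rho N}
\]
for a fixed $\delta>0$. In our setting this improves \eqref{matchlift} by a factor of order $\rho^{-3/2}\log^2(MN)$. For full permutations, it removes the logarithm from the condition of \cite{Ling}.
\item We prove that the constant $1$ is optimal for this relaxation, and we find its critical temperature, including the constant.
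\item We extend the results to the strong relaxation, with a weaker form of recovery. The third relaxation of \cite{LS} fails as $q\to1$, although all three have the same optimizer on clean data.
\end{itemize}

We assume that all pairs are observed and that each image has polynomially many keypoints. Our thresholds belong to the relaxations, and we do not claim that they are information-theoretic. The results concern exact optimizers rather than the convergence of a solver.

\subsection{Outline}
Section \ref{sec:prelim} defines the relaxations and the model. Section \ref{sec:main} states the theorems and sketches the argument, and Section \ref{sec:rec} treats rounding. Appendices \ref{app:noise} and \ref{app:var} prepare the proofs, which occupy Appendices \ref{app:weak}--\ref{app:conv}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Regularized relaxations}
Image $i$ has $K_i\le M$ keypoints, and $L=\sum_iK_i$. Each $P^{(i)}\in\{0,1\}^{K_i\times M}$ consists of distinct rows of the identity, and $P\in\R^{L\times M}$ stacks these blocks. We denote keypoints by $a,b$. We write $a\in i$ if $a$ lies in image $i$, and $m(a)$ for its registry point. Superscripts in parentheses denote blocks.

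Let $f_i\in\R^L$ be the indicator of image $i$ divided by $\sqrt{K_i}$. The relaxations of \cite{LS} are
\[
\underset{X\succeq0}{\text{maximize}}\quad \Tr[QX]-\beta^{-1}\Tr[X\log X-X]
\]
under one of the following sets of constraints:
\begin{align*}
\text{strong:}\quad &X^{(i,i)}=I\ \text{ for all }i;\\
\text{weak:}\quad &\diag(X)=\one,\quad f_i^\top Xf_i=1\ \text{ for all }i;\\
\text{GW-type:}\quad &\diag(X)=\one.
\end{align*}
Each has a unique optimizer $X_\beta$ by strict concavity.

\subsection{Uniform corruption}
We use the model of \cite[Section 6.2]{LS}, conditioned on the sizes $K_i$. The $P^{(i)}$ are independent and uniform. Each pair $i<j$ is corrupted independently with probability $q$, and
\[
Q^{(i,j)}=\begin{cases}P^{(i)}\sigma_{ij}P^{(j)\top}&\text{if the pair is corrupted,}\\ P^{(i)}P^{(j)\top}&\text{otherwise.}\end{cases}
\]
Here the $\sigma_{ij}=\sigma_{ji}^\top$ are independent uniform $M\times M$ permutation matrices. The matrix $Q$ is symmetric with identity diagonal blocks. Put
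\[
n=L/M,\qquad d=(1-q)n,\qquad \ve=\sqrt n/d .
\]
Thus a keypoint has about $n$ reported matches, about $d$ of which come from clean pairs.

We let $L\to\infty$ and assume throughout that, for a fixed $\kappa>0$,
\begin{equation}\label{regime}
n\ge L^\kappa,\qquad \min_iK_i\ge L^\kappa,\qquad \ve\to\ve_0\in[0,\infty),\qquad \frac{\beta d}{\log n}\to\lambda\in(0,\infty).
\end{equation}
The $K_i$ need not be comparable, and full permutations are allowed. Every fixed $q<1$ gives $\ve_0=0$.

\section{The blessing of finite temperature}\label{sec:main}

The limit $\beta\to\infty$ can be spoiled by a single error. Suppose that two registry points never share an image, and add to $PP^\top$ one false match between them. Merging the two points gives a feasible matrix equal to $1$ on the support of $Q$. Every unregularized optimizer must then equal $1$ there, so it merges the two points as well. We therefore work at finite $\beta$. Define
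\[
X^\star=\ve^2I+(1-\ve^2)PP^\top .
\]

\begin{thm}\label{thm:weak}
If $\lambda(1-\ve_0)_+^2>1$, then the optimizer of the weak regularized SDP satisfies
\[
\max_{a,b}\big|(X_\beta-X^\star)_{ab}\big|\to0\quad\text{in probability.}
\]
\end{thm}

\begin{thm}\label{thm:strong}
Suppose that $\lambda(1-\ve_0)_+^2>1$ and $\ve^2\max_iK_i/M\le L^{-\kappa}$, and let $X_\beta$ be the optimizer of the strong regularized SDP. There is a random set $\mathcal G$ of keypoints such that $|\mathcal G|/L\to1$ and $\max_{a,b\in\mathcal G}|(X_\beta-X^\star)_{ab}|\to0$ in probability.
\end{thm}

\begin{thm}\label{thm:conv}
Let $X_\beta$ be the optimizer of the weak or the strong regularized SDP.
\begin{enumerate}
\item[(i)] If $\lambda(1-\ve_0)_+^2<1$, then $\frac1{nL}\sum_{m(a)=m(b)}|(X_\beta)_{ab}|\to0$ in probability.
\item[(ii)] If $\ve_0\ge1$, then $\frac1{nL}\sum_{m(a)=m(b)}(X_\beta)_{ab}\to0$ in probability for every sequence $\beta>0$, whether or not it obeys \eqref{regime}.
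\end{enumerate}
\end{thm}

The sums in Theorem \ref{thm:conv} have about $nL$ terms. The additional hypothesis of Theorem \ref{thm:strong} holds, after decreasing $\kappa$, for every fixed $q<1$. It also holds all the way to the threshold if each image sees a polynomially small fraction of the registry.

\begin{rem}
For $q=0$, the optimizer computed in \cite{LS} has a block $\tau I+(1-\tau)\one\one^\top$ for each point seen $k$ times, with $\tau=k/(k+e^{\beta k}-1)$. This agrees with a transition at $\lambda=1$. For full permutations and fixed $q$, the critical value is asymptotic to $\log N/((1-q)N)$, which supports the scale $\log N/N$ used in the experiments of \cite{LS}.
\end{rem}

\begin{rem}\label{rem:gw}
The $N$ extra constraints of the weak relaxation are necessary. If $q\to1$, the average of all entries of the GW-type optimizer tends to $1$. This is checked in Appendix \ref{app:conv}.
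\end{rem}

We sketch the proof of Theorem \ref{thm:weak}. The corrupted blocks have a large mean, but the extra constraints allow us to maximize its contribution to the objective at almost no cost. A variational comparison then identifies $X_\beta^{1/2}$ in mean square. The main difficulty is to pass from most keypoints to all of them, because the dual variables depend on all the noise.

Here the entropy helps. It forces $X_\beta^{1/2}$ to move by only $L^{o(1)}$ in Frobenius norm when the false matches of one keypoint are resampled. From this we derive an approximate equation, \eqref{cavity}, for each row of $X_\beta^{1/2}$. Solving it shows that the row is the sum of a vector of squared length $1-\ve^2$ belonging to its registry point and a vector of squared length $\ve^2$ of its own. All these vectors are nearly orthogonal.

\section{Recovery}\label{sec:rec}

\begin{cor}
In the setting of Theorem \ref{thm:weak}, fix $0<\tau<1-\ve_0^2$. With probability tending to one, thresholding $X_\beta$ at $\tau$ gives $PP^\top$. Moreover, $M$ and $P$ can be recovered, up to the order of the columns, from $Q$ and $O(\log L)$ products of $X_\beta^{1/2}$ with Gaussian vectors.
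\end{cor}

\begin{proof}
The first claim is immediate. For the second we use the masked recovery of \cite[Section 5.3]{LS}. Average $yy^\top$ over $C\log L$ independent vectors $y\sim\mathcal N(0,X_\beta)$, on the support of $Q$ only. Since $X_\beta$ has unit diagonal, Bernstein's inequality makes all entrywise errors smaller than any given constant if $C$ is large. Thresholding therefore keeps exactly the correct observed matches. For each registry point, these contain an Erd\H os--R\'enyi graph of mean degree about $d\gg\log L$. With probability tending to one all these graphs are connected, so the connected components are the registry points.
\end{proof}

\appendix

\section{Estimates for the noise}\label{app:noise}

\subsection{Conventions}
Unless stated otherwise, inequalities between random quantities hold with probability at least $1-L^{-C}$ for every $C$ and all large $L$. They are uniform in the indices, and so hold for all indices at once. The constants $c,C>0$ may change from line to line, as may $\nu=L^{-c}$. We write
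\begin{itemize}
\item $x\prec y$ if $|x|\le L^\eta y$ for every fixed $\eta>0$;
\item $x\approx y$ if $\|x-y\|\le\nu$, in the Euclidean or operator norm;
\item $x=o(1)$ if $\|x\|\le\eta$ for every fixed $\eta>0$.
\end{itemize}
`Most' means all but a fraction $\nu$. The row $a$ of a matrix $E$ is $E_a$, viewed as a column when convenient, and $\row E=\max_a\|E_a\|$. By \eqref{regime}, $1/d$, $1/K_i$, $K_i/L$ and $N/L$ are all at most $\nu$.

We use three standard tools.
\begin{itemize}
\item \emph{Bernstein's inequality} \cite{Pin}. Independent centered vectors $x_j$ in a Hilbert space with $\|x_j\|\le r$ satisfy $\|\sum x_j\|\prec(\sum\E\|x_j\|^2)^{1/2}+r$.
\item \emph{Decoupling} \cite{dlP}. For independent $t_j$, an independent copy $(\tilde t_j)$, and vector-valued $h_{jk}$,
\[
\mathbb P\Big(\big\|\sum_{j\ne k}h_{jk}(t_j,t_k)\big\|>s\Big)\le C\,\mathbb P\Big(C\big\|\sum_{j\ne k}h_{jk}(t_j,\tilde t_k)\big\|>s\Big).
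\]
\item \emph{Klein's principle.} If $\sum_k\phi_k(x)\chi_k(y)\ge0$ on the spectra of symmetric matrices $X,Y$, then $\sum_k\Tr[\phi_k(X)\chi_k(Y)]\ge0$. This follows by expanding in the two eigenbases.
\end{itemize}

Let $\mathcal C_i$ be the set of $j\neq i$ for which the pair $(i,j)$ is corrupted. Write
\[
Q=I+d(A+W+\bar Q),\qquad H_0=A+W,
\]
where $dA$ consists of the clean off-diagonal blocks and, for $j\in\mathcal C_i$,
\[
W^{(i,j)}=d^{-1}P^{(i)}(\sigma_{ij}-\one\one^\top/M)P^{(j)\top},\qquad \bar Q^{(i,j)}=\one\one^\top/(dM).
\]
All other blocks vanish. Let $p_m=Pe_m$, $L_m=\|p_m\|^2$ and $u_m=p_m/\sqrt{L_m}$. Let $U=\sum_m u_mu_m^\top$ and $\Pi=\sum_i f_if_i^\top$, and let $\Sigma$ be the orthogonal projector onto the sum of their ranges. Then $\Tr\Sigma\le\nu L$ and $\Pi u_m\approx0$.

Let $n_a$ count the matches of $a$ in corrupted blocks. The scalar and matrix \cite{Tropp} Bernstein inequalities give $n_a\le2n$ and
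\begin{equation}\label{basic}
\frac{L_m}n\approx1,\quad (A\one)_a\approx1,\quad A\approx U,\quad \frac1{dM}\sum_{j\notin\mathcal C_i}K_j\approx1,\quad \frac{n_a}{d^2}\approx\ve^2 .
\end{equation}
Both $A$ and $U$ are block diagonal with respect to the registry points.

\subsection{Norm bounds}

\begin{lem}\label{lem:norm}
We have $\|W\|\le2\ve+\nu$, and $\|W+t\Sigma\|\le t+\ve^2/t+\nu$ for $c\le t\le C$.
\end{lem}

\begin{proof}
We combine the sharp matrix concentration theorem of \cite[Section 2.3.2]{BvH} with Lehner's formula \cite{Leh}, \cite[Lemma 2.4]{BBvH}. Together they say the following. Let $W$ be a sum of independent centered symmetric $L\times L$ matrices of norm at most $r$, with $\|\E W^2\|\le C$. Let $v^2$ be the norm of the covariance matrix of its entries. For deterministic $D\succeq0$ and positive definite $J$, with probability at least $1-2Le^{-s}$,
\[
\|D+W\|\le\lambda_{\max}\big(J^{-1}+D+\E[WJW]\big)+C\big(v^{1/2}\log^{3/4}L+vs^{1/2}+r^{1/3}s^{2/3}+rs\big).
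\]

Condition on $P$. A uniform permutation matrix has
\begin{equation}\label{cov}
\operatorname{Cov}(\sigma_{kl},\sigma_{k'l'})=(\delta_{kk'}-1/M)(\delta_{ll'}-1/M)/(M-1).
\end{equation}
Hence $r\le1/d$, $v^2\le C/(d^2M)$ and $\E W^2\preceq\ve^2I$. With $s=\log^2L$, the error term is at most $\nu$.

The compression of $\Sigma$ to two images $i,j$ is at most $2(\Sigma^{(i,i)}\oplus\Sigma^{(j,j)})$. So \eqref{cov} also gives $\E[W\Sigma W]\preceq C\eta^2I$, where $\eta^2=\Tr\Sigma/L$. For the first claim take $D=0$ and $J=I/\ve$. For the second take $D=t\Sigma$ and $J^{-1}=(t+\eta)I-t\Sigma$, so that $J\preceq I/t+\Sigma/\eta$.
\end{proof}

Taking $t=\max(1,\ve)$ and using $\operatorname{rank}U\le M$, we bound the decreasingly ordered eigenvalues of $H_0$:
\begin{equation}\label{eigs}
\lambda_1(H_0)\le2\ve+(1-\ve)_+^2+\nu,\qquad\lambda_{M+1}(H_0)\le2\ve+\nu .
\end{equation}

\subsection{Resampling a keypoint}

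Fix $a\in i$. For each $j\in\mathcal C_i$, draw an independent uniform $t_j\in\{1,\dots,M\}$ and exchange rows $m(a)$ and $t_j$ of $\sigma_{ij}$. Primes denote quantities computed from the new data, and $\delta E=E-E'$. The new data have the same law as the old and are independent of $(t_j)$. Call a quantity \emph{frozen} if it depends only on the new data and on auxiliary independent randomness. In the rest of this appendix, $\E$ averages over $(t_j)$.

Let $\omega_j,\omega_j'\in\R^L$ indicate the match of $a$ in image $j$ under $Q$ and under $Q'$. Let $\alpha_j$ indicate the keypoint of image $i$ that shows $t_j$. Each is zero if there is no such keypoint. Then
\[
w:=We_a=\sum_{j\in\mathcal C_i}w_j,\qquad w_j=(\omega_j-\E\omega_j)/d,
\]
\[
\Delta:=W-W'=G+G^\top,\qquad G=\frac1d\sum_{j\in\mathcal C_i}(e_a-\alpha_j)(\omega_j-\omega_j')^\top .
\]
Let $\Delta_j$ be the contribution of $j$ to $\Delta$, and set $w_j=0$ and $\Delta_j=0$ for $j\notin\mathcal C_i$. At most $4n$ of the $\Delta_j$ are nonzero. Given the new data, terms with different $j$ are independent, and $\omega_j=e_b$ with probability $1/M$ for each $b\in j$.

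\begin{lem}\label{lem:forms}
Let $E$ and $D$ be frozen.
\begin{enumerate}
\item[(i)] $\|w^\top E\|\prec L^{-1/2}\fro E+d^{-1}\row E$. In particular $\|w\|\prec1$.
\item[(ii)] Suppose that the entries of $D$ are $\prec1$, that $\fro D\le\nu L$, and that $\sum_j|f_j^\top Df_j|\le\nu L$. Then $w^\top Dw\approx\ve^2\Tr D/L$. If also $D$ depends on no $\sigma_{ij}$ or $\sigma'_{ij}$ with $j\in\mathcal C_i$, then $w^\top DWe_b\approx0$ for $b\in i$, $b\ne a$.
\item[(iii)] $\fro{(G-\E G)E}\prec\row E$, and the row norms of $(\E G)E$ sum to at most $3\row{W'E}$. Also $\fro{G^\top E}\le C\row E$, even if $E$ is not frozen.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Apply Bernstein's inequality. The variance is at most $\fro E^2/(d^2M)=\ve^2\fro E^2/L$.

(ii) After decoupling, the terms with $j\ne k$ sum to $\tilde w^\top x$, where $x_b=D_b^\top(w-w_k)$ for $b\in k$. By (i), $x_b\prec L^{-1/2}\|D_b\|+1/d$. By (i) again, $\tilde w^\top x\approx0$.

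The terms $w_j^\top Dw_j$ are independent and $\prec d^{-2}$, with total variance $\prec n/d^4$. Their means sum to
\[
\frac{\ve^2}L\sum_{j\in\mathcal C_i}\Big(\Tr D^{(j,j)}-\frac{K_j}Mf_j^\top Df_j\Big)\approx\frac{\ve^2}{L}\Tr D,
\]
by \eqref{basic}. For the last claim, repeat the argument with the $\sigma_{ij}$ as the independent variables. By \eqref{cov}, the mean is multiplied by $-1/(M-1)$.

(iii) The first bound is Bernstein's inequality. The second follows from
\[
\E G=-e_aw'^\top-\frac1M\sum_{b\in i}e_b(W'e_b-w')^\top .
\]
The third holds because the $\omega_j-\omega_j'$ have disjoint supports and $n/d^2\le C$.
\end{proof}

In particular, for frozen $E$,
\begin{equation}\label{DeltaE}
\fro{\Delta E}\prec\row E+\row{W'E}.
\end{equation}

\subsection{The resolvent}

Let $z\in\mathbb C$ satisfy $|z|\le C$ and $\operatorname{dist}(z,[-2\ve,2\ve])\ge c$, with $c$ small and $C$ large. Put $R=R(z)=(z-W)^{-1}$, so that $\|R\|\le C$. (Set $R=0$ if the first bound of Lemma \ref{lem:norm} fails.) Let $g=g(z)$ be the solution of
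\[
1/g+\ve^2g=z
\]
that behaves like $1/z$ at infinity. On this domain $c\le|g|\le C$ and $\ve|g|\le1-c$. The estimates below hold for all $z$ at once, by a net argument.

Set $\psi=\psi(z)=R'w$. Lemma \ref{lem:forms}(i) gives $\|\psi\|\prec1$ and
\begin{equation}\label{psi}
D\psi\approx0\quad\text{for frozen $D$ with }\|D\|\prec1,\ \fro D^2\le\nu L .
\end{equation}
For example, $\|\psi\|_\infty$, $\Pi\psi$ and $A\psi$ are all $\approx0$.

\begin{lem}\label{lem:local}
We have $\Delta\psi\approx\ve^2ge_a$ and $Re_a\approx g(e_a+\psi)$. Consequently $R_{ab}\approx g\delta_{ab}$ and $R^{(i,i)}e_a\approx ge_a$.
\end{lem}

\begin{proof}
Write $G=e_a(w-w')^\top-G_1$. The rows of $G_1$ have disjoint supports. Row $b$ involves only those $j$ with $t_j=m(b)$ in which $a$ or $b$ has a match under $Q'$. Thus $\|G_1\|^2\prec(1+n/M)/d^2\le\nu$. Also $\|G^\top\psi\|\le C\|\psi\|_\infty$, and $w'^\top\psi\approx0$ by \eqref{psi}.

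Let $s=\Tr R/L$. Then $s\approx s'$, since $\fro\Delta\le C$. Lemma \ref{lem:forms}(ii) now gives $\Delta\psi\approx(w^\top R'w)e_a\approx\ve^2se_a$. We have the exact identity
\begin{equation}\label{schur}
(z-W)(e_a+\psi)=ze_a-\Delta\psi ,
\end{equation}
so $e_a+\psi\approx(z-\ve^2s)Re_a$. Taking coordinate $a$ and averaging over $a$ yields $(z-\ve^2s)s\approx1$, that is,
\[
(s-g)(\ve^2s-1/g)\approx0 .
\]
The second factor is bounded away from zero when $|z|$ is large, and also whenever $|s-g|$ is below a small constant. By continuity on the connected domain, $s\approx g$ everywhere. The last two claims follow from \eqref{psi}.
\end{proof}

Call a matrix $E$ with $L$ rows, computed from the data, \emph{regular} if $\row E\prec1$ and $\fro{\delta E}\prec1$, whichever keypoint $a$ is resampled.

\begin{lem}\label{lem:reg}
If $E$ is regular, then $x=RE$ is regular and
\begin{equation}\label{resrow}
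\frac{x_a}g+\frac{\ve^2g}M\sum_{b\in i}x_b\approx E_a+\psi^\top E .
\end{equation}
\end{lem}

\begin{proof}
Suppose that $\row x\prec\mu$ for a deterministic $\mu\ge1$. This is true for $\mu=\sqrt L$. Since $W'x'=zx'-E'$, \eqref{DeltaE} gives $\fro{\Delta x'}\prec\mu$. Hence $\delta x=R\,\delta E+R\Delta x'$ satisfies $\fro{\delta x}\prec\mu$.

We evaluate $\psi^\top\Delta x'=\sum_{j,k}w_k^\top R'\Delta_jx'$. After decoupling, the terms with $j\ne k$ sum to $\tilde w^\top D$, where the rows of $D$ in image $k$ are those of $R'(\Delta-\Delta_k)x'$. Now
\[
\fro D^2\le C\fro{\Delta x'}^2+C\sum_k\fro{\Delta_kx'}^2\prec\mu^2 ,
\]
so these terms contribute $O(\nu\mu)$ by Lemma \ref{lem:forms}(i).

In the terms with $j=k$ we may replace $R'$ by $gI$ at a total cost of $O(\nu\mu n/d^2)$, by the entrywise bound of Lemma \ref{lem:local}. Moreover,
\[
\Delta_jw_j=d^{-2}(e_a-\alpha_j)\big(\|\omega_j\|^2+O(\|\omega_j-\omega_j'\|/M)\big),
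\]
because $\omega_j=\omega_j'\ne0$ forces $\alpha_j=e_a$. We also have
\[
\E\sum_j\|\omega_j\|^2(e_a-\alpha_j)=\sum_{j\in\mathcal C_i}\frac{K_j}Me_a-\frac1M\sum_{b\in i}n_b'e_b .
\]
Bernstein's inequality and \eqref{basic} therefore give
\[
\psi^\top\Delta x'=\ve^2g\Big(x_a'-\frac1M\sum_{b\in i}x_b'\Big)+O(\nu\mu).
\]
The same formula holds with $\delta x$ in place of $x'$, because $\Delta\psi\approx\ve^2ge_a$ and $\sqrt{K_i}/M\le\nu$. So it holds for $x$. Pairing \eqref{schur} with $x$ proves \eqref{resrow} up to an error $O(\nu\mu)$.

These equations can be solved for $x$ on each image. Summing over $a\in i$ determines $\sum_bx_b$, since $|1/g+\ve^2gK_i/M|\ge c$. The right side is $\prec1+\mu/d$, because $\psi^\top E=w^\top x'+\psi^\top\delta E$. Thus $\row x\prec1+\nu\mu$, with $\nu$ independent of $\mu$. After a bounded number of repetitions we may take $\mu=1$.
\end{proof}

We record two consequences for regular $E$. First, by Lemma \ref{lem:forms}(i) applied to $R'E'$,
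\begin{equation}\label{small}
\fro E^2\le\nu L\quad\Longrightarrow\quad\psi^\top E'\approx0 .
\end{equation}
Second, by solving \eqref{resrow},
\begin{equation}\label{entry}
\psi^\top E\approx0\text{ for all }a,\quad \frac1M\sum_{b\in i}E_b\approx0\text{ for all }i\quad\Longrightarrow\quad(RE)_a\approx gE_a .
\end{equation}
In particular, $\|Rp_m-gp_m\|_\infty\le\nu$.

\section{Variational estimates}\label{app:var}

Put $B=\beta d$ and
\[
\Phi(X)=\ip{H_0}X-B^{-1}\Tr[X\log X].
\]
Feasible matrices have trace $L$, so $X_\beta$ maximizes $\Phi(X)+\ip{\bar Q}X$.

\begin{lem}\label{lem:comp}
Suppose that $B\ge c\log L$, and let $T$ be a real matrix with $L$ rows. Then $\Phi(X_\beta)\ge\Phi(TT^\top)-\nu L$ holds
\begin{enumerate}
\item[(i)] for the weak SDP, if $\sum_a(\|T_a\|-1)^2+\fro{\Pi T}^2\le\nu L$;
\item[(ii)] for both SDPs, if $T$ is within Frobenius distance $\nu\sqrt L$ of a matrix $S$ each of whose blocks $S^{(i)}$ has orthonormal rows.
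\end{enumerate}
\end{lem}

\begin{proof}
Append zero columns to $T$, and let $e_0$ be a unit vector in the new coordinates. We construct $\tilde T$ such that $\tilde T\tilde T^\top$ is feasible, $\fro{\tilde T-T}^2\le\nu L$, and $f_i^\top\tilde T=e_0^\top$ for every $i$.

The last property makes $\ip{\bar Q}{\tilde T\tilde T^\top}$ maximal on the feasible set. Indeed, $\bar Q$ is a nonnegative combination of the $f_if_j^\top$, and $f_i^\top Xf_j\le1$ for feasible $X$. Hence $\Phi(X_\beta)\ge\Phi(\tilde T\tilde T^\top)$. Further, $|\Phi(\tilde T\tilde T^\top)-\Phi(TT^\top)|\le\nu L$. This uses $\|H_0\|\le C$, the fact that singular values are $1$-Lipschitz in Frobenius norm, and the bound $|\frac{\mathrm d}{\mathrm ds}s^2\log s^2|\le C(1+s)\log L$ for $s\le L$.

In case (ii), take $\tilde T=(I-\Pi)S+\sum_if_ie_0^\top$.

In case (i), normalize the rows of $T$ to unit vectors $s_a$. Let $\bar s_i$ be their mean over image $i$ and let $\eta_i=\|\bar s_i\|+K_i^{-1/2}$, so that $\sum_i K_i\eta_i\le\nu L$. For $a\in i$, set
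\[
\tilde T_a=(1-4\eta_i)_+(s_a-\bar s_i)+K_i^{-1/2}e_0+o_a .
\]
Here the $o_a$ lie in a further new plane, sum to zero, and have the lengths that make $\|\tilde T_a\|=1$. These squared lengths lie in $[2\eta_i,10\eta_i]$ if $\eta_i\le1/4$, and are all equal otherwise. No length exceeds the sum of the others, so such a closed polygon exists. Finally, $\|\tilde T_a-s_a\|^2\le C\eta_i$.
\end{proof}

From here to the end of Appendix \ref{app:strong}, assume that $\lambda(1-\ve_0)_+^2>1$. Put
\[
\zeta=1+\ve^2,\qquad h_0=\zeta-B^{-1}\log n .
\]
Then $2\ve+c\le h_0\le\zeta-c$ and $g(\zeta)=1$, and the derivative of $g$ at $\zeta$ is $-1/(1-\ve^2)$. Define
\[
\hat u_m=(1-\ve^2)R(\zeta)u_m,\qquad\check u_m=(1-\ve^2)R(\zeta)^2u_m .
\]

For real $z$ near $\zeta$, Lemma \ref{lem:norm} with $t=1/g(z)$ gives $\Sigma\preceq(g+\nu)(z-W)$, and so $\|\Sigma R\Sigma\|\le g+\nu$. Also $u_m^\top Ru_m\approx g$ by \eqref{entry}. Together these force $\Sigma Ru_m\approx gu_m$. Evaluating at $\zeta$ gives $\Sigma\hat u_m\approx u_m$, and a difference quotient with step $\sqrt\nu$ gives $\Sigma\check u_m\approx u_m$. Since $H_0-\zeta\approx U-R(\zeta)^{-1}$, we obtain
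\begin{equation}\label{iso}
\begin{gathered}
\Pi\hat u_m\approx0,\qquad\Pi\check u_m\approx0,\qquad\ip{\hat u_m}{\hat u_l}\approx(1-\ve^2)\delta_{ml},\\
(H_0-\zeta)\hat u_m\approx0,\qquad(H_0-\zeta)\check u_m\approx u_m-\hat u_m .
\end{gathered}
\end{equation}

Let $Y=R(\zeta)P$ and $T=\sqrt{1-\ve^2}\,Y$. The same estimates, applied column by column, give
\begin{equation}\label{T}
\|T\|^2\le Cn,\qquad\fro{T^\top T/n-I}^2\le\nu M,\qquad\fro{\Pi T}^2+\fro{(H_0-\zeta)T}^2\le\nu L .
\end{equation}
Write $(TT^\top)^{1/2}=TO$, where $O\in\R^{M\times L}$ has orthonormal rows $O_m$.

\begin{lem}\label{lem:global}
If $X\succeq0$, $\Tr X=L$ and $\Phi(X)\ge\Phi(TT^\top)-\nu L$, then $\fro{X^{1/2}-TO}^2\le\nu L$. The weak optimizer satisfies these hypotheses.
\end{lem}

\begin{proof}
By \eqref{T}, $\Tr[TT^\top]/L\approx1$ and $\Phi(TT^\top)/L\approx h_0$. By \eqref{eigs}, the matrix $X_0=e^{B(H_0-h_0)}$ has trace at most $(1+\nu)Mn+\nu L\le(1+\nu)L$. Klein's principle for $(\sqrt x-\sqrt y)^2\le x\log(x/y)-x+y$ gives
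\[
\fro{X^{1/2}-X_0^{1/2}}^2\le B\big(h_0\Tr X-\Phi(X)\big)-\Tr X+\Tr X_0\le\nu L .
\]
The same bound holds with $TT^\top$ in place of $X$, which proves the first claim.

For the second claim, $P$ is regular, and \eqref{resrow} reads
\begin{equation}\label{Yrow}
Y_a+\frac{\ve^2}M\sum_{b\in i}Y_b\approx e_{m(a)}+w^\top Y' .
\end{equation}
By Lemma \ref{lem:forms}(i),(ii) and \eqref{T}, the right side has squared norm $\approx1+\ve^2/(1-\ve^2)=1/(1-\ve^2)$. The second term on the left has norm at most $\|(\Pi Y)_a\|$. Thus Lemma \ref{lem:comp}(i) applies to $T$.
\end{proof}

\section{Proof of Theorem \ref{thm:weak}}\label{app:weak}

Write $X=X_\beta$. It is positive definite, because $I$ is feasible and $x\log x$ has slope $-\infty$ at zero. The optimality conditions give
\[
H:=h_0I+B^{-1}\log X=H_0+Z-\Gamma,\qquad Z=\Pi Z\Pi,\quad\Gamma=\diag(\gamma),
\]
where $Z$ collects $\bar Q$ and the multipliers of the image constraints. Since $\|X\|\le L$, we have $H\preceq CI$.

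The matrix $V=X^{1/2}$ has unit rows $v_a$, and $\|\sum_{a\in i}v_a\|=\sqrt{K_i}$. Let $\bar v_m$ be the mean of the $v_a$ with $m(a)=m$. All rows of $ZV$ in image $i$ equal one vector $r_i$. Define
\[
\Omega=(H-\zeta)V,\qquad F=(\Gamma-Z)V=(H_0-\zeta)V-\Omega,
\]
so that $F_a=\gamma_av_a-r_i$ for $a\in i$.

\subsection{Stability}

Let $\tilde X=\tilde V^2$ be the optimizer for other data $\tilde Q$. The multipliers are orthogonal to $X-\tilde X$, and $4(\sqrt x-\sqrt y)^2\le(x-y)\log(x/y)$. Therefore
\begin{equation}\label{stab}
4\fro{V-\tilde V}^2\le\ip{\log X-\log\tilde X}{X-\tilde X}=\beta\ip{Q-\tilde Q}{X-\tilde X}.
\end{equation}
Next, $\Omega=\varphi(V)$ with $\varphi(s)=B^{-1}s\log(s^2/n)$. On $[0,L]$ we have $|\varphi(s)-\varphi(t)|\le C(|s-t|+1/L)$. Hence $\row\Omega\le C$, and by Klein's principle
\begin{equation}\label{lip}
\fro{\Omega-\varphi(S)}\le C(\fro{V-S}+1)\qquad\text{for }0\preceq S\preceq LI .
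\end{equation}

\begin{lem}\label{lem:apriori}
The matrices $V$, $WV$, $\Omega$ and $F$ are regular, and $|\gamma_a|+\|r_i\|\prec1$.
\end{lem}

\begin{proof}
Suppose that $\row{WV}\prec\mu$ with $\mu\ge1$, as is true for $\mu=\sqrt L$. The rows of $\delta V$ have norm at most $2$. So \eqref{stab} and Lemma \ref{lem:forms}(iii) give
\[
4\fro{\delta V}^2\le2B\ip{G^\top V+GV'}{\delta V}\prec\fro{\delta V}+\mu .
\]
Thus $\fro{\delta V}\prec\sqrt\mu$, and $\|w^\top V\|\le\|w^\top V'\|+\|w\|\fro{\delta V}\prec\sqrt\mu$. We may therefore replace $\mu$ by $\sqrt\mu$ any fixed number of times. It follows that $\row{WV}\prec1$ and that $V$ is regular. Regularity of the other matrices follows from \eqref{DeltaE}, \eqref{lip} and $A'=A$.

For distinct $a,b\in i$, testing $H\preceq CI$ on $e_a-e_b$ gives $\gamma_a+\gamma_b\ge-C$. So $\gamma_a\ge-C$ with at most one exception per image. With $s=\row F$, we have $\big||\gamma_a|-\|r_i\|\big|\le s$. If $\|r_i\|>s+C$, it follows that
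\[
(K_i-2)\|r_i\|-K_is\le\sum_{a\in i}\gamma_a=\sum_{a\in i}\ip{F_a+r_i}{v_a}\le K_is+\sqrt{K_i}\,\|r_i\| .
\]
Hence $\|r_i\|\le3s+C$ in all cases, which also bounds $\gamma_a$.
\end{proof}

We also need to resample a whole image $i$. Redraw $P^{(i)}$, together with the corruption indicators and permutations of all pairs containing $i$. Double primes denote the result. We have
\[
|\ip{\bar Q-\bar Q''}{X-X''}|\le\frac4{dM}\sum_j\sqrt{K_iK_j}\le Cd\sqrt{K_i}.
\]
The matrix $H_0-H_0''$ is supported on the rows and columns of image $i$, and $H_0V$ and $H_0''V''$ have rows of norm $\prec1$. So its inner products with $X$ and with $X''$ are $\prec K_i+\sqrt{K_i}\fro{V-V''}$. Now \eqref{stab} and \eqref{lip} give
\begin{equation}\label{image}
\fro{V-V''}^2+\fro{\Omega-\Omega''}^2\prec K_i+d\sqrt{K_i}\le\nu L .
\end{equation}

\subsection{Mean-square bounds}

Since $y\log^2y\le(y-1)^2$, \eqref{T} gives $\fro{\varphi(TO)}^2\le\nu L$. By Lemma \ref{lem:global}, \eqref{T} and \eqref{lip},
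\begin{equation}\label{ms}
\fro\Omega^2+\fro F^2+\|X\|\le\nu L .
\end{equation}
Since $UR(\zeta)u_m\approx u_m$, Lemma \ref{lem:global} also shows that
\begin{equation}\label{mostm}
\bar v_m\approx\sqrt{1-\ve^2}\,O_m\qquad\text{for most }m .
\end{equation}

Call image $i$ \emph{spread} if $\|V^{(i)}\|^2\le\frac12(1+\ve^2)K_i$. Most keypoints lie in spread images. Indeed, most lie in images with $\fro{V^{(i)}-T^{(i)}O}^2\le\nu K_i$. As $T_{a,m(a)}\approx\sqrt{1-\ve^2}$ by \eqref{entry}, such an image has
\[
\|V^{(i)}\|\le1+\fro{V^{(i)}-\sqrt{1-\ve^2}P^{(i)}O}\le1+\sqrt{(\ve^2+\nu)K_i}.
\]

In a spread image, for any scalars $s_a$ and any vector $r$,
\begin{equation}\label{sep}
K_i\|r\|^2+\sum_{a\in i}s_a^2\le C\sum_{a\in i}\|s_av_a-r\|^2 .
\end{equation}
To see this, bound the first term using $\|s_av_a-r\|^2\ge\|r\|^2-\ip r{v_a}^2$, and then the second by the triangle inequality. Apply \eqref{sep} to $F$ on spread images, and use $\gamma_a\prec1$ on the others. This gives
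\begin{equation}\label{gammams}
\|\gamma\|^2\le\nu L .
\end{equation}

\subsection{The equation for one row}

Let $h_*=(h_0+2\ve)/2$ and $\Theta=1/g(\max(H,h_*))$. This is a nondecreasing Lipschitz function of $H$. It equals $1$ at $H=\zeta$ and satisfies $cI\preceq\Theta\preceq CI$.

\begin{lem}\label{lem:cavity}
There are vectors $\xi_a$ such that, for $a\in i$,
\begin{equation}\label{cavity}
(\Theta+\gamma_a)v_a\approx(AV)_a+\xi_a+r_i,\qquad\Theta\xi_a\approx\xi_a .
\end{equation}
They satisfy $\ip{\xi_a}{\xi_b}\approx\ve^2\delta_{ab}$. The inner products of $\xi_a$ with $(AV)_a$, with $r_i$ and with every $\bar v_m$ are $\approx0$. Moreover $\Gamma\psi\approx0$.
\end{lem}

\begin{proof}
\emph{Step 1: $\Gamma\psi\approx0$ and $\psi^\top F\approx0$.} Write
\[
\delta F=\Gamma\,\delta V+D,\qquad D=\delta\Gamma\,V'-\delta(ZV).
\]
Then $\fro D\prec1$ by Lemma \ref{lem:apriori}. Let $S$ be the coordinate projector onto the images that are spread for $V'$. By \eqref{psi}, $S\psi\approx\psi$. By \eqref{sep} for $V'$,
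\[
\|S\,\delta\gamma\|+\fro{S\,\delta(ZV)}\prec1 .
\]
Since $\|\psi\|_\infty\le\nu$, and $\Gamma'\psi\approx0$ by \eqref{gammams} and \eqref{psi}, we get $\Gamma\psi\approx0$. Since $\Pi\psi\approx0$, we get $\psi^\top S\,\delta(ZV)\approx0$. Finally, $\|\psi^\top S\,\delta\Gamma\,V'\|\prec\|\diag(\psi)V'\|$, and
\[
\|\diag(\psi)V'\|^4\le\sum_{b_1,b_2}|\psi_{b_1}|^2|\psi_{b_2}|^2(X'_{b_1b_2})^2\le\|\psi\|^2\max_b\|\diag(X'e_b)\psi\|^2\le\nu .
\]
The last step uses \eqref{psi} and $\|X'e_b\|^2\le\|X'\|\le\nu L$. Thus $\psi^\top\delta F\approx0$, while $\psi^\top F'\approx0$ by \eqref{small}.

\emph{Step 2: the vectors $\xi_a$.} Put $\xi(z)=\psi(z)^\top AV$ and $\xi_a=\xi(\zeta)$. Using $A\psi\approx0$ and \eqref{small},
\begin{equation}\label{xi1}
\xi(z)(H-\zeta)=\psi^\top A\Omega\approx\psi^\top A\Omega'\approx0 .
\end{equation}
In particular $\Theta\xi_a\approx\xi_a$. Since $AV'=(\zeta-W')V'+\Omega'+F'$, the same two facts give
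\begin{equation}\label{xi2}
\xi_a\approx\psi(\zeta)^\top AV'\approx w^\top V' .
\end{equation}

\emph{Step 3: the equation.} The matrix $E=(H-W)V=AV-F$ is regular, and $\psi^\top E\approx\xi(z)$ by Step 1. Let $\chi$ be the spectral projector of $H$ onto $[h_*,\infty)$. Take a contour that surrounds $[h_*,C]$, excludes $[-2\ve,2\ve]$, and stays a constant distance from both. For $\phi$ analytic inside it,
\[
\frac1{2\pi\mathrm i}\oint\phi(z)R(z)E(z-H)^{-1}\chi\,\mathrm dz=V\phi(H)\chi ,
\]
as one checks on each eigenvector of $H$.

Multiply \eqref{resrow} on the right by $(z-H)^{-1}\chi$ and integrate. By \eqref{xi1}, $\xi(z)(z-H)^{-1}\chi\approx\xi(z)\chi/(z-\zeta)$. The sum over $b\in i$ contributes at most $C\|\sum_{b\in i}v_b\|/M\le\nu$. We obtain
\[
\chi\Theta v_a\approx\chi(E_a+\xi_a).
\]
Since $V=e^{B(H-h_0)/2}$ and $h_*\le h_0-c$, both $V(I-\chi)$ and $HV(I-\chi)$ are $\approx0$. So $\chi$ can be removed from both sides. This is \eqref{cavity}.

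\emph{Step 4: inner products.} By \eqref{xi2}, \eqref{ms} and Lemma \ref{lem:forms}, we have $\|\xi_a\|^2\approx\ve^2$ and
\begin{equation}\label{frozen}
\ip{\xi_a}x\approx0\qquad\text{for frozen $x$ with }\|x\|\prec1 .
\end{equation}
This handles $\bar v_m\approx\bar v_m'$ and $(AV)_a\approx(AV')_a$. Since $\fro D\prec1$, some $b\in i$ has $D_b\approx0$, that is, $r_i\approx r_i'+\delta\gamma_b\,v_b'$. As \eqref{frozen} holds for $r'_i$ and all $v_b'$ at once, $\ip{\xi_a}{r_i}\approx0$.

For $b\ne a$, let $V''$ come from resampling the one or two images containing $a$ and $b$. It is frozen for both keypoints. By \eqref{image} and Lemma \ref{lem:forms}(i), $\xi_a\approx V''We_a$ and $\xi_b\approx V''We_b$. If $b\in i$, apply Lemma \ref{lem:forms}(ii) to $X''$. Otherwise $\|\Delta e_b\|_1\le2/d$, so $\xi_b\approx V''W'e_b$, and \eqref{frozen} applies.
\end{proof}

\subsection{Bounds on the multipliers}

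We use the following test. Let $|h|\le C$, and let $\phi$ be a real vector with $\|\phi\|\le C$ and $\Pi\phi\approx0$. Then
\begin{equation}\label{test}
\|V\phi\|^2\le\nu e^{B(h-h_0)}\quad\Longrightarrow\quad\phi^\top(H_0-\Gamma-h)\phi\le\nu .
\end{equation}
Indeed, the component of $\phi$ on eigenvalues of $H$ above $h$ is $\approx0$. The same then holds for $\phi_0=(I-\Pi)\phi$, so $\phi_0^\top(H-h)\phi_0\le\nu$. Now use $Z\phi_0=0$ and $\|\Gamma\|\prec1$.

\begin{lem}\label{lem:mult}
For all $a$, $i$ and $m$:
\begin{enumerate}
\item[(i)] $\gamma_a\ge-1+c$;
\item[(ii)] $r_i\approx0$;
\item[(iii)] the mean $\bar\gamma_m$ of the $\gamma_a$ with $m(a)=m$ is at least $-o(1)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Take $h=(h_0+\zeta)/2$ and $\phi=R(h)e_a/g(h)\approx e_a+\psi(h)$. Since $RV$ is regular, $\|V\phi\|\prec1$, whereas $e^{B(h-h_0)}=\sqrt n$. Also $\Pi\phi\approx0$, $A\phi\approx0$, $\phi^\top\Gamma\phi\approx\gamma_a$ and $\phi^\top(W-h)\phi\approx-1/g(h)$. So \eqref{test} gives $\gamma_a\ge-1/g(h)-\nu\ge-1+c$.

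(ii) Resample image $i$. The rows of $A$ in this image have disjoint supports and squared norms $O(1/d)$. By \eqref{image}, most $a\in i$ therefore satisfy $(AV)_a\approx(AV'')_a$ and $(A\Omega)_a\approx(A\Omega'')_a$.

The original $P^{(i)}$ and $\mathcal C_i$ are independent of the resampled data. By Bernstein's inequality in the corruption indicators, $(AV'')_a\approx\bar v''_{m(a)}$. Likewise $(A\Omega'')_a$ is within $\nu$ of the mean of the rows of $\Omega''$ over the registry point $m(a)$. For most registry points, that mean is $\approx0$ by \eqref{ms}, and \eqref{mostm} holds for the resampled data. The points seen by image $i$ form a uniform sample without replacement, so the same is true for most of them. Hence, for most $a\in i$,
\[
(AV)_a\approx\sqrt{1-\ve^2}\,O''_{m(a)},\qquad(H-\zeta)(AV)_a=(A\Omega)_a\approx0 .
\]

Put $y_a=(AV)_a+\xi_a$. By Lemma \ref{lem:cavity} and Bessel's inequality, most $a\in i$ satisfy
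\[
\|y_a\|\approx1,\qquad\Theta y_a\approx y_a,\qquad\ip{y_a}{r_i}\approx0 .
\]
For such $a$, pairing \eqref{cavity} with $y_a$ gives $(1+\gamma_a)\ip{v_a}{y_a}\approx1$. With (i), this forces $\gamma_a\ge-\nu$. Then $\Theta+\gamma_a\succeq cI$, and inverting it in \eqref{cavity} gives
\[
\ip{v_a}{r_i}\approx\ip{r_i}{(\Theta+\gamma_a)^{-1}r_i}\ge\|r_i\|^2/(C+\|\Gamma\|).
\]
The mean of $\ip{v_a}{r_i}$ over all $a\in i$ is at most $\|r_i\|/\sqrt{K_i}$, and the exceptional $a$ change it by at most $\nu$. Thus $r_i\approx0$.

(iii) The vector with entries $s_b=\ip{F_b}{v_b}$ is regular and has $\|s\|^2\le\nu L$. By (ii), $s_b\approx\gamma_b$. The vector $y=R(\zeta)p_m$ is regular, with $\|y-p_m\|_\infty\le\nu$ and $\|y\|^2\le Cn$. Their entrywise product $E=s\odot y$ is therefore regular, and $M^{-1}\sum_{b\in i}E_b\approx0$ for every $i$.

By \eqref{small}, $\psi^\top E'\approx0$. Also
\[
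\psi^\top\delta E=(\psi\odot y')^\top\delta s+(\psi\odot s')^\top\delta y+\psi^\top(\delta s\odot\delta y)\approx0
\]
by \eqref{psi}. So \eqref{entry} gives $(R(\zeta)E)_a\approx E_a$ for all $a$. For $\phi=R(\zeta)u_m$, it follows that
\[
\phi^\top\Gamma\phi\approx p_m^\top R(\zeta)E/L_m\approx\bar\gamma_m .
\]
By \eqref{iso}, $\Pi\phi\approx0$ and $(H_0-\zeta)\phi\approx0$. Regularity of $RV$ gives $\|V\phi\|^2\prec n$. So \eqref{test} applies with $h=\zeta+\eta$, for any fixed $\eta>0$, and gives $\bar\gamma_m\ge-C\eta$.
\end{proof}

\subsection{Rows with the same registry point}

Fix $m$. Write $\bar v=\bar v_m$, and let $\avg$ be the mean over $a$ with $m(a)=m$. Put $x_a=v_a-\bar v-\xi_a$. Since $A\approx U$ and both are block diagonal,
\begin{equation}\label{AV}
\avg\|(AV)_a-\bar v\|^2\le\nu .
\end{equation}
Pair \eqref{cavity} with $v_a$ and average. Using $r_i\approx0$, we get
\[
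\bar\gamma_m+\ip{\bar v}{(\Theta-1)\bar v}+\avg\ip{v_a-\bar v}{\Theta(v_a-\bar v)}\approx\avg\ip{\xi_a}{v_a}.
\]
By Lemma \ref{lem:cavity},
\[
\ip{v_a-\bar v}{\Theta(v_a-\bar v)}\approx\ip{x_a}{\Theta x_a}+2\ip{\xi_a}{v_a}-\ve^2 .
\]
Pairing \eqref{cavity} with $\xi_a$ and using Lemma \ref{lem:mult}(i) gives $\ip{\xi_a}{v_a}\approx\ve^2/(1+\gamma_a)\ge\ve^2(1-\gamma_a)$. These three relations combine to
\[
(1-\ve^2)\bar\gamma_m+\ip{\bar v}{(\Theta-1)\bar v}+\avg\ip{x_a}{\Theta x_a}\le\nu .
\]

The first term is at least $-o(1)$ by Lemma \ref{lem:mult}(iii). The component of $\bar v=Vu_m/\sqrt{L_m}$ on eigenvalues of $H$ below $\zeta-\eta$ has squared norm at most $2e^{-B\eta}$. So the second term is at least $\ip{\bar v}{|\Theta-1|\bar v}-o(1)$. Consequently
\begin{equation}\label{avgres}
\avg\|x_a\|^2=o(1),\qquad(\Theta-1)\bar v=o(1),\qquad\|\bar v\|^2=1-\avg\|v_a-\bar v\|^2=1-\ve^2+o(1).
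\end{equation}

We now pass to every row. The vector $y=\bar v+\xi_a$ has $\|y\|=1+o(1)$ and $\Theta y=y+o(1)$. Moreover $(\Theta+\gamma_a)v_a=y+O(\eta_a)$, where $\eta_a=\|(AV)_a-\bar v\|+o(1)$ absorbs all these errors.

Suppose that $\eta_a$ is below a small constant. Pairing with $y$ and using $1+\gamma_a>0$ gives $\gamma_a\ge-C\eta_a$. Inverting $\Theta+\gamma_a$ gives $v_a=y/(1+\gamma_a)+O(\eta_a)$. Since $\|v_a\|=1$,
\begin{equation}\label{point}
|\gamma_a|+\|x_a\|\le C\eta_a .
\end{equation}
For larger $\eta_a$ the bound on $\|x_a\|$ is trivial.

By near-orthogonality, $\sum_bA_{ab}\xi_b\approx0$, so $(AV)_a-\bar v\approx\sum_bA_{ab}x_b$. Let $s$ be the vector with entries $\|x_a\|$ on this registry point and zero elsewhere. We have shown that $s\le CAs+o(1)$ entrywise. Hence $s\le C^kA^ks+o(1)$ for every fixed $k$. Now
\[
A^k=(A-U)^k+\sum_{j<k}(A-U)^jUA^{k-1-j}.
\]
Choose a fixed $k$ with $\|A-U\|^k\le1/L$. The absolute row sums of $A-U$ are bounded, and $\|UA^ls\|_\infty\le\|A\|^l\|s\|/\sqrt{L_m}=o(1)$ by \eqref{avgres}. Thus $\|s\|_\infty=o(1)$, and then every $\eta_a$ is $o(1)$. By \eqref{point},
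\begin{equation}\label{rows}
v_a=\bar v_{m(a)}+\xi_a+o(1)\quad\text{for all }a,\qquad\|\Gamma\|=o(1).
\end{equation}

\subsection{Different registry points}

It remains to identify $\bar v=\bar v_m$. The bound $\|\Gamma\|=o(1)$ is not enough by itself, because $\Gamma$ is multiplied by $B$ in the exponent. We first locate $\bar v$ more precisely in the spectrum of $H$.

Invert $\Theta+\gamma_a$ in \eqref{cavity} and average. By \eqref{AV} and the near-orthogonality of the $\xi_a$,
\[
\bar v\approx\avg(\Theta+\gamma_a)^{-1}\bar v .
\]
The function $h\mapsto\avg(1/g(h)+\gamma_a)^{-1}$ has derivative at most $-c$ on $[h_*,C]$. It equals $1$ at a single point $\zeta_m=\zeta+o(1)$. Let $\chi_0$ be the spectral projector onto $|H-\zeta_m|\le B^{-2}$. Then $\chi_0\bar v\approx\bar v$.

Fix a small $\eta>0$, and let $\chi_1$ be the spectral projector onto $|H-\zeta|\le\eta$. Since $u_m=\sqrt{L_m}\,V^{-1}\bar v$,
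\[
\|(\chi_1-\chi_0)u_m\|\le2e^{B\eta/2}\|(I-\chi_0)\bar v\|=o(1)
\]
if $\eta$ is small enough.

On $\ker\Pi$ we have $H=H_0-\Gamma$. So \eqref{iso} and \eqref{rows} give
\[
(H-\zeta)(I-\Pi)\hat u_m=o(1),\qquad u_m=\hat u_m+(H-\zeta)(I-\Pi)\check u_m+o(1).
\]
The first relation implies $\chi_1\hat u_m=\hat u_m+o(1)$. The second then implies $\chi_1u_m=\hat u_m+O(\eta)$. As $\eta$ is arbitrary, $\chi_0u_m=\hat u_m+o(1)$.

On the range of $\chi_0$, the matrix $V$ is a positive scalar times $I+O(1/B)$. Thus $\bar v\approx V\chi_0u_m/\sqrt{L_m}$ has the direction of $\hat u_m$, up to $o(1)$. Their lengths agree by \eqref{avgres} and \eqref{iso}, so $\bar v_m=\hat u_m+o(1)$. Combining this with \eqref{iso}, \eqref{rows} and Lemma \ref{lem:cavity}, we find that, for all $a$ and $b$,
\[
X_{ab}=\ip{v_a}{v_b}=(1-\ve^2)\delta_{m(a)m(b)}+\ve^2\delta_{ab}+o(1).
\]
This proves Theorem \ref{thm:weak}.\qed

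\section{Proof of Theorem \ref{thm:strong}}\label{app:strong}

It suffices to show that $T=\sqrt{1-\ve^2}\,Y$ satisfies hypothesis (ii) of Lemma \ref{lem:comp} with probability tending to one. Lemma \ref{lem:global} then puts the square roots of the strong and weak optimizers within Frobenius distance $\nu\sqrt L$ of each other. Most of their rows agree up to $\nu$, and Theorem \ref{thm:weak} gives the claim on the set $\mathcal G$ of those rows.

If $\ve^2\le L^{-\kappa/2}$, then $R(\zeta)\approx I$ and we can take $S=P$. Otherwise $K_i/M\le\nu$ for all $i$. Fix $i$, and let a superscript $\circ$ denote the result of redrawing all $\sigma_{ij}$ with $j\in\mathcal C_i$. The rows of $WY^\circ$ and $W^\circ Y^\circ$ in image $i$ have norm $\prec1$, as do all rows of $Y^\circ$. Hence
\[
\fro{Y-Y^\circ}\le C\fro{(W-W^\circ)Y^\circ}\prec\sqrt{K_i}.
\]
By \eqref{Yrow} and Lemma \ref{lem:forms}(i), for $a\in i$,
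\[
Y_a\approx y_a:=e_{m(a)}+Y^{\circ\top}We_a,\qquad\|y_a\|^2\approx1/(1-\ve^2).
\]

We bound the off-diagonal entries of the Gram matrix of the $y_a$. The cross terms are controlled by Lemma \ref{lem:forms}(i), which gives $\|P^{(i)}Y^{\circ\top}We_a\|\prec\sqrt{K_i/M}+1/d$.

The remaining terms are $e_a^\top WDWe_b$ with $a\ne b$, where $D=Y^\circ Y^{\circ\top}$ satisfies $\Tr D\le CL$ and $\fro D^2\le CL^2/M$. Condition on everything except the $\sigma_{ij}$, and expand over the blocks $D^{(j,k)}$. The term $(j,k)$ has second moment at most $\fro{D^{(j,k)}}^2/(d^4M(M-1))$, and terms with different sets $\{j,k\}$ are uncorrelated. By \eqref{cov}, the total mean is $O(1/M)$. So the second moment of the sum is $O(1/M)$.

Sum over distinct $a,b\in i$ and over $i$, and apply Markov's inequality. With probability tending to one,
\[
\sum_i\sum_{a,b\in i}\big((1-\ve^2)\ip{y_a}{y_b}-\delta_{ab}\big)^2\le\nu L .
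\]
Let $S^{(i)}$ be the polar factor of the matrix with rows $y_a$, $a\in i$. Since $|s-1|\le|s^2-1|$ for $s\ge0$, we have $\fro{T-S}^2\le\nu L$.\qed

\section{Proof of Theorem \ref{thm:conv}}\label{app:conv}

Suppose first that $B\ge c\log L$. Fix $\eta\in(0,1)$, and put $z=2\ve+\eta$ and $k=-\frac{\mathrm dg}{\mathrm dz}(z)$. Lemma \ref{lem:local} and Cauchy's formula give $(R^2)^{(i,i)}e_a\approx ke_a$. Taking polar factors, we see that $T=R(z)/\sqrt k$ satisfies Lemma \ref{lem:comp}(ii). Its norm is bounded in terms of $\eta$, and
\[
\ip W{TT^\top}/L\approx z-g/k=z-\sqrt{z^2-4\ve^2}\ge2\ve-C\sqrt\eta .
\]
Since $A\succeq-\nu I$ and $\eta$ is arbitrary, the optimizer $X$ of either SDP satisfies
\begin{equation}\label{lower}
\Phi(X)\ge(2\ve-o(1))L .
\end{equation}

(i) Choose $B_1=(1+c)B$ with $B_1(1-\ve)_+^2\le\log n$. The Gibbs variational principle and \eqref{eigs} give
\[
\ip{H_0}X-B_1^{-1}\Tr[X\log X]\le\frac L{B_1}\log\frac{\Tr e^{B_1H_0}}L\le(2\ve+o(1))L .
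\]
Subtracting \eqref{lower} yields $\Tr[X\log X]\le o(1)L\log n$.

Split $X=X_1+X_2$ spectrally, with the eigenvalues above $\sqrt n$ in $X_2$. Then $\fro{X_1}^2\le L\sqrt n$. Since $x\log x\ge-1$, we also have $\Tr X_2\le o(1)L$. Hence
\[
\sum_{m(a)=m(b)}|X_{ab}|\le\sqrt{2nL}\,\fro{X_1}+2n\Tr X_2\le o(1)\,nL .
\]

(ii) The quantity $\Tr[X_\beta\log X_\beta]$ is nondecreasing in $\beta$, as one sees by comparing the optimizers at two temperatures. So the case $B\le\log n$ follows from the proof of (i) with $\lambda=1$.

If $B\ge\log n$, then \eqref{lower} and $\Tr[X\log X]\ge0$ give $\ip{W+U}X\ge(2\ve-o(1))L$. Lemma \ref{lem:norm} with $t=\ve_0+\eta$ gives $\ip{W+tU}X\le(2\ve+\eta^2+o(1))L$. Since $t-1\ge\eta$, subtraction yields $\ip UX\le(\eta+o(1))L$. As $\eta$ is arbitrary and $0\le\ip{PP^\top}X\le2n\ip UX$, the claim follows.\qed

\begin{proof}[Proof of Remark \ref{rem:gw}]
Comparing the GW-type optimizer $X$ with the feasible matrix $\one\one^\top$ gives $\ip{\bar Q}{\one\one^\top-X}\le CL$. So the sum of $1-X_{ab}$ over corrupted blocks is at most $CLdM=C(1-q)L^2$. By \eqref{basic}, the other blocks contain at most $2(1-q)L^2$ entries, each with $0\le1-X_{ab}\le2$.
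\end{proof}

\begin{thebibliography}{99}
\bibitem{SMAC} C. Bajaj, T. Gao, Z. He, Q. Huang, and Z. Liang. SMAC: Simultaneous mapping and clustering using spectral decompositions. \emph{ICML}, 2018.
\bibitem{BBvH} A. S. Bandeira, M. T. Boedihardjo, and R. van Handel. Matrix concentration inequalities and free probability. \emph{Invent. Math.} 234, 2023.
\bibitem{BKY} R. Bauerschmidt, A. Knowles, and H.-T. Yau. Local semicircle law for random regular graphs. \emph{Comm. Pure Appl. Math.} 70, 2017.
\bibitem{BGN} F. Benaych-Georges and R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. \emph{Adv. Math.} 227, 2011.
\bibitem{BvH} T. Brailovskaya and R. van Handel. Universality and sharp matrix concentration inequalities. \emph{Geom. Funct. Anal.} 34, 2024. arXiv:2201.05142.
\bibitem{CL} Y. Cai and M. Lindsey. Non-Euclidean dual gradient ascent for entropically regularized linear and semidefinite programming. arXiv:2506.09711, 2025.
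\bibitem{CGH} Y. Chen, L. Guibas, and Q. Huang. Near-optimal joint object matching via convex relaxation. \emph{ICML}, 2014. arXiv:1402.1473.
\bibitem{ChL} S. P. Chhatoi and J. B. Lasserre. Shannon- and von Neumann-entropy regularizations of linear and semidefinite programs. arXiv:2503.23815, 2025.
\bibitem{dlP} V. H. de la Pe\~na and S. J. Montgomery-Smith. Decoupling inequalities for the tail probabilities of multivariate $U$-statistics. \emph{Ann. Probab.} 23, 1995.
\bibitem{FM} Z. Fan and A. Montanari. How well do local algorithms solve semidefinite programs? \emph{STOC}, 2017.
\bibitem{HL} V. Huroyan and G. Lerman. Recovery theory for projected power iterations in permutation synchronization. arXiv:2609.09502, 2026.
\bibitem{JMR} A. Javanmard, A. Montanari, and F. Ricci-Tersenghi. Phase transitions in semidefinite relaxations. \emph{Proc. Natl. Acad. Sci. USA} 113, 2016.
\bibitem{Leh} F. Lehner. Computing norms of free operators with matrix coefficients. \emph{Amer. J. Math.} 121, 1999.
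\bibitem{FAME} S. Li, Y. Shi, and G. Lerman. Fast, accurate and memory-efficient partial permutation synchronization. \emph{CVPR}, 2022.
\bibitem{Lin} M. Lindsey. Fast randomized entropically regularized semidefinite programming. arXiv:2303.12133, 2023.
\bibitem{LS} M. Lindsey and Y. Shi. Fast entropy-regularized SDP relaxations for permutation synchronization. arXiv:2506.20191, 2025.
\bibitem{Ling} S. Ling. Near-optimal performance bounds for orthogonal and permutation group synchronization via spectral methods. \emph{Appl. Comput. Harmon. Anal.} 60, 2022. arXiv:2008.05341.
\bibitem{MS} A. Montanari and S. Sen. Semidefinite programs on sparse random graphs and their application to community detection. \emph{STOC}, 2016.
\bibitem{Pin} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1994.
\bibitem{Singer} A. Singer. Angular synchronization by eigenvectors and semidefinite programming. \emph{Appl. Comput. Harmon. Anal.} 30, 2011.
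\bibitem{Tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{ZB} Y. Zhong and N. Boumal. Near-optimal bounds for phase synchronization. \emph{SIAM J. Optim.} 28, 2018.
\end{thebibliography}

\end{document}
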